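\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reg}{\mathtt{regret}}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\alg}{\textsc{Interview-and-Screen}}

\begin{document}
\title{Instance-Optimal Collaborative Filtering:\\ The Regret of Every Preference Matrix within a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online recommendation model of Bresler and Karzand, in which each of $N$ users is recommended $T$ items without repetition and preferences are determined by hidden user and item types. The optimal regret is known up to logarithmic factors when the matrix of type preferences is uniformly random. We determine it within a factor of two for \emph{every} like/dislike matrix, with or without noise, once $N$ and $T$ are polynomially large in the parameters of the model. The answer is an optimization problem about a single user and a single item, and it depends on $N$ and $T$ only through $T/N$. It is attained by an algorithm that does not know the matrix: after a small pilot study, it interviews each user and screens each item independently of all the others. The factor two cannot be reduced, but it disappears as $T/N$ tends to zero or to infinity. This yields the exact cost of the cold start, which without noise is a min-sum set cover problem, and the exact long-run slope of the regret, which without noise is a linear program.
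\end{abstract}

\section{Introduction}
A recommendation system that starts out knowing nothing about its users or its items pays for what it learns by making bad recommendations. How large is this price, and which way of learning keeps it smallest?

Bresler and Karzand~\cite{BK} gave these questions a precise form. Users and items have hidden types, and a \emph{preference matrix} records which user types like which item types. Each user receives one recommendation per time-step and never receives the same item twice. Regret is the expected number of disliked recommendations per user. For a matrix with i.i.d.\ uniform entries, they showed that user-user and item-item collaborative filtering (CF) are each optimal up to logarithmic factors in an extreme regime. Karzand and Bresler~\cite{KB} treated the intermediate regimes with a hybrid algorithm. Both papers ask what happens for more realistic matrices.

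In a uniformly random matrix all types are statistically alike, so only their number matters. This is far from true in general. Some items are popular and others serve a niche. Some users reveal much about an item at little risk of disliking it. It may be best to stop learning about a user long before the user's type is known. Matrices of similar size can therefore have very different regret, and a satisfactory answer has to depend on the matrix itself.

We give such an answer for large systems. It is phrased in terms of a simple class of strategies, which we call \emph{designs}. In a design, each user is interviewed using items of known type and receives a label. Each item is screened by users of known type and is approved for some of the labels. Items are screened fast enough that every label gains one new item per time-step. Let $V(T/N)$ be the least regret of a design. We prove that an algorithm ignorant of the matrix achieves regret $V(T/N)$, and that no algorithm achieves less than $\frac12V(T/N)$ even if it knows the matrix, up to vanishing errors. Thus all the elaborate ways of combining partial knowledge about many users and items can save at most half the regret. We also show that they sometimes do save half.

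The main work is the lower bound, which extracts a design from an arbitrary algorithm. We follow the posterior of each user given the types of all items, and the posterior of each item given the types of all users. Since recommendations are never repeated, the risk of a recommendation is exactly the risk under the product of these two posteriors. The algorithm is therefore implicitly running an interview on every user and a screening on every item. The difficulty is that it may choose the goals of these experiments after seeing their outcomes. We show that the goals have a short description, and we control all descriptions at once using two supermartingales.

The closest earlier result for a fixed matrix is due to Ariu, Ryu, Yun and Prouti\`ere~\cite{Ariu}. For clustered users and items, with randomly arriving users, they prove problem-specific lower bounds that have separate terms for the two kinds of clusters. Their algorithm matches these bounds up to logarithmic factors in the size of the system, but the dependence on the matrix is not matched. Pasteris et al.~\cite{Pasteris} find the worst-case regret over biclustered matrices with a finite catalog, and Pal et al.~\cite{Pal} give worst-case bounds for noisy user clusters. Earlier guarantees for particular CF algorithms appear in~\cite{BCS,BSV}. For bandits, instance-dependent optimal regret goes back to~\cite{LR,GL}. That theory concerns the coefficient of $\log T$. Here the regret per user is typically bounded when $T\le N$, and the task is to find the constant.

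Several ingredients are borrowed. Interviewing new users with a decision tree is established practice~\cite{GKL}, and our interviews and screenings are sequential experiments in the sense of Chernoff~\cite{Chernoff}. Conditioning on the other types is an idea of the cavity method~\cite{MM}. Paying for a data-dependent choice by its code length is standard~\cite{BC}, as is the fact that regret can stay bounded when a good arm can be verified by playing it~\cite{BPR}.

\subsection{Outline}
Section~\ref{s:model} defines the model and designs, and Section~\ref{s:results} states the results. The algorithm is analyzed in Section~\ref{s:upper} and the lower bound is proved in Section~\ref{s:lower}. Section~\ref{s:regular} combines the two and treats noiseless preferences. Appendix~\ref{s:lemmas} contains two probabilistic lemmas, and Appendix~\ref{s:sharp} shows that the factor two is necessary.

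\subsection{Notation}
We write $[a]=\{1,\dots,a\}$, and logarithms are natural. Throughout,
\[
n=\min\{N,T\},\qquad \rho=T/N,\qquad\text{so that}\quad T/n\le 1+\rho .
\]
The symbols $C,C_1,C_2$ denote absolute constants, which may differ between sections, and $O(\cdot)$ hides absolute constants.

\section{Model}\label{s:model}
\subsection{Problem setup}
There are $N$ users and infinitely many items. User $u$ has type $x_u\in[q_U]$ with law $\alpha$, item $i$ has type $y_i\in[q_I]$ with law $\beta$, and all types are independent. Given the types, the ratings $L_{u,i}\in\{\pm1\}$ are independent with $\Pr[L_{u,i}=+1]=\theta_{x_u,y_i}$. Recommending $i$ to $u$ reveals $L_{u,i}$, and this may be done at most once. Let
\[
\Delta(k,j)=\max_{j'}\theta_{k,j'}-\theta_{k,j},
\]
extended bilinearly to distributions over types. Item type $j$ \emph{suits} user type $k$ if $\Delta(k,j)=0$. The regret of an algorithm is
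\[
\reg=\frac1N\,\Ex\sum_{(u,i)\text{ recommended}}\Delta(x_u,y_i).
\]

We use three protocols, each more permissive than the one before. A \emph{synchronous} algorithm, as in~\cite{BK}, recommends one item to every user at each time $t=1,\dots,T$. An algorithm \emph{with a pilot} may also make up to $n$ recommendations in total before time~$1$, and these count toward its regret. A \emph{free-order} algorithm makes at most $2NT$ recommendations one at a time, in any order, with at least $T$ going to each user.

Our benchmark $\reg^*(N,T)$ is the least regret of a free-order algorithm that knows $(\alpha,\beta,\theta)$. A lower bound on it applies to all three protocols.

\subsection{User preferences}
We merge identical rows of $\theta$, and likewise identical columns. The model has \emph{resolution} $q$, an integer at least $2$, if every type has probability at least $1/q$ and distinct numbers in $\{\theta_{k,j}\}\cup\{0,1\}$ differ by at least $1/q$. Every model has a finite resolution, and $q_U,q_I\le q$. We write $D_0$ for the set of user types whose row of $\theta$ is constant. Every item suits these types, and
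\begin{equation}\label{e:first}
\Delta(k,\beta)\ge q^{-2}\qquad\text{for }k\notin D_0 .
\end{equation}

The model is \emph{noiseless} if $\theta$ has entries in $\{0,1\}$ and a $1$ in every row. Regret then counts dislikes. With uniformly distributed types this is the setting of~\cite{BK} for a fixed matrix, and $q=\max\{q_U,q_I\}$.

The model is \emph{regular} if, whenever $\theta_{k,j}=\theta_{k',j}$, type $j$ suits both of $k,k'$ or neither. Noiseless models are regular, and they remain so when ratings are flipped independently with probability $\gamma<1/2$, which is the noise model of~\cite{BK}. Lebesgue-almost every $\theta$ is regular as well.

\subsection{Designs}
An \emph{interview} is a randomized adaptive experiment of bounded length on one user of type $k\sim\alpha$. A question is an item type $j$. It costs $\Delta(k,j)$ and is answered by an independent rating that is $+1$ with probability $\theta_{k,j}$. The interview outputs a \emph{label} $A\subseteq[q_U]$, and it errs if $k\notin A$.

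A \emph{screening} is the same kind of experiment on one item of type $j\sim\beta$, with user types as the questions. It outputs an \emph{audience} $D\subseteq[q_U]$, and it errs if $j$ fails to suit some member of $D$. For either experiment, $\cost$ denotes the expected total cost and $\err$ the probability of error.

\begin{definition}[Design]
A \emph{$\delta$-design} consists of an interview with $\err\le\delta$, and a screening and a rate $\lambda>0$ with $\lambda\cdot\err\le\delta$, such that
\begin{equation}\label{e:supply}
\lambda\,\Pr[A\subseteq D]\ge1\qquad\text{for every possible label $A$ of the interview.}
\end{equation}
Its \emph{user cost} $c_U$ is the cost of the interview. Its \emph{item cost} $c_I$ is $\lambda$ times the cost of the screening. Its \emph{objective} is $c_U+\rho c_I$. We set
\[
V_\delta(\rho)=\inf_{\delta\text{-designs}}\,(c_U+\rho\,c_I),\qquad V(\rho)=\lim_{\delta\downarrow0}V_\delta(\rho)\in[0,\infty].
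\]
\end{definition}

The rate is the number of items screened per time-step. The function $V$ is nondecreasing and concave, so we may define the \emph{cold start cost} and the \emph{slope} by
\[
c_0=\lim_{\rho\downarrow0}V(\rho),\qquad c_\infty=\lim_{\rho\to\infty}V(\rho)/\rho,
\]
and $V(\rho)\ge\max\{c_0,\rho c_\infty\}$ for all $\rho>0$.

A set of user types is \emph{servable} if some item type suits all its members. Every possible label of a $\delta$-design with $\delta<1$ is servable, since otherwise the event in~\eqref{e:supply} would always be an error.

By Lemma~\ref{l:identify}, the type of a user or an item can be estimated with error probability $\eta\le1/2$ using
\[
\ell(\eta)=q\big\lceil 2q^2\log(2q/\eta)\big\rceil
\]
questions. The \emph{naive interview} outputs the estimated type as a singleton. The \emph{naive screening} outputs all user types suited by the estimated type. At rate $2q$ it satisfies~\eqref{e:supply} for every servable $A$. Hence
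\begin{equation}\label{e:naive}
V_\delta(\rho)\le 2q\,\ell(\eta)\,(1+\rho)\qquad\text{whenever }2q\eta\le\delta .
\end{equation}

\section{Main results}\label{s:results}
\subsection{The optimal regret}

\begin{theorem}\label{t:main}
Consider a regular model of resolution $q$. Then $V$ is finite. If $0<\eps\le1/2$ and $n\ge(q/\eps)^C$, then
\[
\max\Big\{\tfrac12V(\rho),\;c_0,\;\rho\,c_\infty\Big\}-\eps(1+\rho)\;\le\;\reg^*(N,T)\;\le\;V(\rho)+\eps(1+\rho).
\]
The upper bound is achieved by \alg, an algorithm with a pilot that is given only $N$, $T$, $q$ and $\eps$.
\end{theorem}

In particular, for a fixed regular model and $n\to\infty$,
\[
\reg^*\to c_0\quad\text{if }T/N\to0,\qquad\qquad \frac NT\,\reg^*\to c_\infty\quad\text{if }T/N\to\infty .
\]
No factor of $\log N$ or $\log T$ appears, even with noise.

Regularity serves only to control the limit $\delta\downarrow0$. Theorems~\ref{t:upper} and~\ref{t:lower} hold for every model. They show that as $n\to\infty$ with $\rho$ fixed, all limit points of $\reg^*$ lie in $[\frac12V(\rho),V(\rho)]$. Thus the regret stays bounded exactly when $V(\rho)<\infty$. Ties that force logarithmic growth are described in~\cite{Ariu}.

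The factor two arises because one recommendation can be informative about its user and its item at once, whereas a design pays for the two separately. This saving can be realized almost in full.

\begin{prop}\label{p:sharp}
For every $\eps>0$ there are a regular model and $\rho>0$ such that $V(\rho)>0$ and $\limsup_{N\to\infty}\reg^*(N,\lceil\rho N\rceil)\le(\frac12+\eps)V(\rho)$.
\end{prop}

\begin{remark}
An algorithm that does not know the matrix needs $n$ to be polynomially large in $q$. Take a uniformly random noiseless $q\times q$ matrix with uniform types, and $N=T=n$ with $q=n^5$. With high probability, $O(\log q)$ fixed questions identify any user or item, and every user likes a third of the item types. Hence $V(1)=O(\log q)$. But with high probability all users and items encountered have distinct types, so such an algorithm has regret at least $(\frac12-o(1))T$.
\end{remark}

\subsection{Noiseless preferences}
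Without noise, $V$ is a finite minimum over clusterings of the users. For a partition $\A$ of $[q_U]$ into servable classes, let $c_U(\A)$ be the least expected number of dislikes of a decision tree that finds a user's class. For a decision tree $\pi$ that questions an item, let $D$ be the set of user types that like every item type consistent with the answers. Define the linear program
\begin{equation}\label{e:LP}
c_I(\A)=\min\Big\{\sum_\pi\lambda_\pi\cost(\pi)\;:\;\lambda_\pi\ge0,\ \ \sum_\pi\lambda_\pi\Pr_\pi[A\subseteq D]\ge1\text{ for all }A\in\A\Big\}.
\end{equation}

\begin{theorem}\label{t:noiseless}
In a noiseless model, $V(\rho)=\min_{\A}\{c_U(\A)+\rho\,c_I(\A)\}$. The slope $c_\infty$ is the value of~\eqref{e:LP} for the partition into singletons. The cold start cost is
\begin{equation}\label{e:mssc}
c_0=\min_{j_1,j_2,\dots}\ \sum_{t\ge1}\Pr\big[\text{a random user dislikes all of the item types }j_1,\dots,j_t\big].
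\end{equation}
\end{theorem}

So $1+c_0$ is the optimal average cover time of a min-sum set cover instance. Feige, Lov\'asz and Tetali~\cite{FLT} showed that the greedy order approximates this quantity within a factor of $4$, and that any smaller constant is NP-hard. In particular, $V$ is NP-hard to compute.

Without noise, the pilot can be removed at the price of a larger absolute constant.

\begin{theorem}\label{t:sync}
Consider a noiseless model with $0<\eps\le1/2$ and $n\ge(q/\eps)^C$. There is a synchronous algorithm, given only $N,T,q,\eps$, whose regret is at most
\[
V(\rho)+2\Delta(\alpha,\beta)+28c_0+\eps(1+\rho).
\]
Up to an additive $O(\eps)(1+\rho)$, this is at most $32$ times the regret of any synchronous algorithm that knows the model.
\end{theorem}

\subsection{Examples}
In these noiseless examples there are $m\ge3$ equally likely item types.

\emph{Niche tastes.} Let $\theta$ be the identity matrix, with uniform user types. Only singletons are servable. Finding a user's type costs $(m-1)/2$. Each item successfully identified costs at least $(m-1)/2$ on average, with equality when no item is abandoned, and $m$ such items are needed per step. Hence $V(\rho)=\frac{m-1}2(1+m\rho)$.

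\emph{Critics.} Add $m$ user types, of which the $j$th likes everything except item type $j$. Asking these users in turn identifies an item with at most one dislike. The slope falls from $m(m-1)/2$ to at most $m$, even if the new users are a tiny minority.

\emph{Partial exploration.} Let $m$ be even, with one equally likely user type for each set of $m/2$ item types. Question a user until $h\le m/2$ liked types are found, at cost at most $h$. Identify items at rate $m/h$, at cost $O(\log m)$ each. Optimizing over $h$ gives $V(\rho)=O(1+\sqrt{\rho m\log m}+\rho\log m)$, which has the shape of the item-item bound of~\cite{BK}.

\section{Interview-and-screen algorithm and analysis}\label{s:upper}
\subsection{Algorithm}
Set
\[
\ell=\ell(n^{-4}),\qquad \lambda_{\max}=3q^3\ell,\qquad \kappa=\frac{\eps}{C_1q\ell},\qquad b=\big\lceil(q\ell/\kappa)^{C_2}\big\rceil,
\]
where $C_1$ and then $C_2$ are sufficiently large. Since $b=(q\log n/\eps)^{O(1)}$, we have $b^8\le n$ when $n\ge(q/\eps)^C$ and $C$ is large. A design is \emph{short} if both experiments ask at most $\ell$ questions and $\lambda\le\lambda_{\max}$. Time is divided into blocks of $b$ steps. Algorithm \alg\ proceeds as follows.

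\begin{enumerate}
\item \emph{Pilot.} Recommend the same $b$ items to $b$ users. Cluster these users and items and estimate the model, as in Lemma~\ref{l:pilot}. Among the short $(4/n^2)$-designs for the estimated model, choose one whose objective is within $1/n$ of the infimum.
\item \emph{Screen.} Form $\lceil4\lambda_{\max}\ell/\kappa\rceil$ disjoint panels, each containing $\ell$ pilot users of every type. For each block, take a batch of $\lceil(1+4\kappa)\lambda b\rceil$ new items, divide it evenly among the panels, and screen it during the preceding block. The first batch is screened before time~$1$. A question $k$ is put to a panel member of type $k$ who has not rated the item.
\item \emph{Interview.} Starting at time $1$, interview every other user, using a different pilot item for each question. Give each pilot user a possible label that contains its type.
\item \emph{Exploit.} A user who is not answering a question receives an item of the current block's batch that it has not rated and whose audience contains its label. If there is none, it receives a new item.
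\end{enumerate}
If Step~1 fails to produce a design or enough members of each type, the algorithm recommends arbitrary new items.

\begin{theorem}\label{t:upper}
For every model of resolution $q$, if $0<\eps\le1/2$ and $n\ge(q/\eps)^C$, then \alg\ has regret at most $V_{1/n^2}(\rho)+\eps(1+\rho)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{t:upper}}
We first show that short designs suffice and that the pilot is accurate enough to find one.

\begin{lemma}\label{l:short}
There is a short $(3/n^2)$-design with rate at most $2q^3\ell+2$ and objective at most $V_{1/n^2}(\rho)+O((1+\rho)/n)$.
\end{lemma}
\begin{proof}
Let $\delta=1/n^2$ and start from a $\delta$-design within $1/n$ of optimal. Its labels are servable. If $c_I>2q\ell$, we switch to the naive screening with $\eta=n^{-4}$, so we may assume $c_I\le2q\ell$.

We first reduce the rate. Questions in $D_0$ are free and their answers do not depend on the item, so we replace them by internal randomness. The screening is then a mixture of a part that asks some question outside $D_0$ and a part that asks nothing. By~\eqref{e:first}, the first part has rate at most $q^2c_I$. In the second part, an output $D\not\subseteq D_0$ errs with probability at least $1/q$, so such outputs have total rate at most $q\delta$. Replace the second part by the output $D_0$ at rate $1$. Now $\lambda\le2q^3\ell+1$, and the left side of~\eqref{e:supply} is at least $1-q\delta$.

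Next we shorten both experiments. Once a question has been asked $\ell/q$ times, round its empirical like-frequency to the nearest entry of $\theta$ and simulate all further answers from that value. By Lemma~\ref{l:identify}, all roundings are correct with probability at least $1-n^{-4}$, and on that event the old and new experiments can be coupled to agree. If an impossible transcript arises, stop with any originally possible output. Each probability changes by at most $n^{-4}$ and each cost increases by at most $\ell n^{-4}$. Multiplying $\lambda$ by $1+O(q/n^2)$ restores~\eqref{e:supply} and gives the lemma.
\end{proof}

\begin{lemma}\label{l:pilot}
The pilot can be analyzed so that the following hold with probability at least $1-n^{-2}$. The pilot users and items are clustered correctly. Every type has at least $b/2q$ members in the pilot. Up to relabeling types, every experiment with at most $\ell$ questions has the same probabilities and cost in the estimated and true models, within a factor $1+\kappa$.
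\end{lemma}
\begin{proof}
Each estimate below follows from Hoeffding's inequality and a union bound. The empirical type frequencies are within $O(\sqrt{\log n/b})$ of $\alpha$ and $\beta$, which gives the second assertion.

Let $m_k=(2\theta_{k,j}-1)_j\in L^2(\beta)$. For pilot users $u\ne v$, let $G_{uv}$ be the average of $L_{u,i}L_{v,i}$ over the pilot items. Every $G_{uv}$ is within $1/4q^3$ of $\langle m_{x_u},m_{x_v}\rangle$. For $k\ne k'$,
\[
\langle m_k-m_{k'},m_k\rangle-\langle m_k-m_{k'},m_{k'}\rangle=\|m_k-m_{k'}\|^2\ge4/q^3 .
\]
So $x_u=x_v$ if and only if $|G_{uw}-G_{vw}|\le1/q^3$ for all other pilot users $w$. This rule clusters the users, and the symmetric rule clusters the items.

The like-frequencies between clusters estimate $\theta$ within $O(q\sqrt{\log n/b})$. Replace an estimate within $1/2q$ of $0$ or $1$ by that number, and replace estimates within $1/2q$ of each other by one of them. Each of $\alpha_k,\beta_j,\theta_{k,j},1-\theta_{k,j},\Delta(k,j)$ is then either zero and estimated exactly, or at least $1/q$ and estimated with relative error at most $\kappa/4(\ell+2)$. Probabilities and costs are nonnegative combinations of products of at most $\ell+2$ such numbers, which gives the last assertion.
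\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Failure of Lemma~\ref{l:pilot} contributes $O(T/n^2)$ to the regret, so we condition on a successful pilot. The other users and items are still i.i.d., and every question uses a new user-item pair. Thus the experiments have their intended laws and are independent.

The design of Lemma~\ref{l:short}, with its rate multiplied by $1+\kappa$, is a candidate in Step~1. Hence, in the true model, the chosen design has both error quantities at most $5/n^2$, has $\lambda\Pr[A\subseteq D]\ge1/(1+\kappa)$ for every possible label, and satisfies
\[
c_U+\rho c_I\le(1+O(\kappa))V_{1/n^2}(\rho)+O((1+\rho)/n).
\]

The schedule is feasible. The panels exist by the choice of $b$, and at most $2b^2\le n$ recommendations precede time~$1$. A panel receives at most $\kappa b/\ell$ items of a batch, so it finishes within one block. Every type lies in some possible label, because $5/n^2<1/q$.

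For a fixed label, the number of items in a batch whose audience contains it is binomial with mean at least $(1+2\kappa)b$. It is less than $(1+\kappa)b$ with probability at most $e^{-\kappa^2b/4}\le n^{-2}$. Otherwise a user with this label does not run out of items in the block, since even a panel member has rated at most $\kappa b$ of them.

A recommendation in Step~4 therefore has a positive gap only if the interview erred, the screening erred, or the batch ran short. These events contribute $O(T/n^2)=O((1+\rho)/n)$ to the regret. Step~1 contributes at most $b^2/N$, Step~2 at most $(1+O(\kappa))\rho c_I$, and Step~3 at most $c_U$. By~\eqref{e:naive}, $\kappa V_{1/n^2}(\rho)\le2\eps(1+\rho)/C_1$. Adding these terms proves the theorem.
\end{proof}

\section{Arbitrary preferences: lower bound}\label{s:lower}

\begin{theorem}\label{t:lower}
For every model of resolution $q$, if $0<\delta\le1/2$ and $n\ge(q/\delta)^C$, then for all $s>0$,
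\[
\reg^*(N,T)\ge\frac{V_\delta(s\rho)}{1+s}-\delta(1+\rho).
\]
\end{theorem}

\subsection{Proof strategy}
At the end of a run we give each user a label and each item an audience, read off from their posteriors. Let $\F$ be, roughly, the family of labels contained in about $T$ or more audiences. The proof has three parts.
\begin{itemize}
\item Almost every user has a label in $\F$ (Lemma~\ref{l:starved}). This is where the ban on repetition is used.
\item The family $\F$ can be described by far fewer than $N+T$ bits (Lemma~\ref{l:list}).
\item The regret pays for interviewing the users into $\F$ (Lemma~\ref{l:users}). It also pays for supplying every member of $\F$ with items (Lemma~\ref{l:items}).
\end{itemize}
The same regret is charged twice, which accounts for the factor two.

\subsection{Proof of Theorem~\ref{t:lower}}
Let $K=(q/\delta)^{C_1}$ and $\Gamma=2q(\ell(1/K)+1)$, with $C_1$ large enough that $\Gamma+1\le\delta K$. Let $\eps=(\delta/q)^{C_2}$. We take $C_2$ large in terms of $C_1$, and $C$ large in terms of both.

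For a family $\F$ of subsets of $[q_U]$ containing $\varnothing$, and a distribution $P$ on $[q_U]$, define
\begin{align*}
f_\F(P)&=\inf\{\cost+K\err:\text{interviews with prior $P$ and labels in $\F$}\},\\
G_\F&=\inf\{\lambda(\cost+K\err):\text{screenings and rates with }\lambda\Pr[A\subseteq D]\ge1\text{ for all }A\in\F\}.
\end{align*}
Both lie in $[0,K]$, as one sees by asking no questions. Call $\F$ \emph{admissible} if it contains all singletons and all its members are servable. In that case the naive experiments show that $f_\F(\alpha)$ and $G_\F$ are at most $\Gamma$. Experiments within $1$ of the infima then have error quantities at most $(\Gamma+1)/K\le\delta$, so they form a $\delta$-design. Therefore
\begin{equation}\label{e:adm}
V_\delta(s\rho)\le f_\F(\alpha)+s\rho\,G_\F\le(1+s)\,\Gamma(1+\rho)\qquad\text{for admissible }\F .
\end{equation}

Fix a free-order algorithm with regret $r$. The singletons and $\varnothing$ form an admissible family, so by~\eqref{e:adm} we may assume
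\begin{equation}\label{e:r}
r\le\Gamma(1+\rho).
\end{equation}
We may also assume that the algorithm is deterministic and uses only items in $[2NT]$. Let $\mathcal H_t$ be the history of its first $t$ recommendations, and write $x=(x_u)$ and $y=(y_i)$. Define
\[
P_u^t=\text{law of $x_u$ given }(\mathcal H_t,y),\qquad Q_i^t=\text{law of $y_i$ given }(\mathcal H_t,x).
\]
Each is a martingale in its own filtration. We write $P_u$ and $Q_i$ for the final values. With $(u,i)$ denoting recommendation number $t+1$, set
\[
R^U=\sum_t\Delta(P_u^t,y_i),\qquad R^I=\sum_t\Delta(x_u,Q_i^t),\qquad R^{UI}=\sum_t\Delta(P_u^t,Q_i^t).
\]

\begin{lemma}\label{l:cavity}
Let $(u,i)$ be recommendation number $t+1$. Given $(\mathcal H_t,y)$, the measure $P_u^{t+1}$ is distributed as the Bayes update of $P_u^t$ after question $y_i$, and the other users' posteriors do not change. The symmetric statement holds for items. Moreover,
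\[
\Ex R^U=\Ex R^I=\Ex R^{UI}=Nr .
\]
\end{lemma}
\begin{proof}
For a history consistent with the algorithm, the joint probability of the types and the history is
\[
\prod_v\alpha_{x_v}\prod_h\beta_{y_h}\prod_{(v,h)\text{ rated}}\Pr[L_{v,h}\mid x_v,y_h].
\]
For fixed $y$ this factors over users, and for fixed $x$ it factors over items. This proves the statements about updates. The identities for $R^U$ and $R^I$ are the tower property.

Now condition on $\mathcal H_t$ and on all types except $x_u$ and $y_i$. Since $u$ has not rated $i$, no factor involves both of these. Their conditional law is thus $P_u^t\otimes Q_i^t$, which gives the identity for $R^{UI}$.
\end{proof}

Define labels, audiences and the \emph{supply} of a set $A\subseteq[q_U]$ by
\[
A_u=\{k:P_u(k)\ge\eps\},\qquad D_i=\{k:\text{every $j$ with $Q_i(j)\ge\eps$ suits }k\},
\]
\[
\sigma(A)=\big|\{i\in[2NT]:A\subseteq D_i\}\big| .
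\]
Since $\eps\le1/q$, each $D_i$ is servable. User $u$ is \emph{starved} if $\sigma(A_u)<(1-\eps)T$.

\begin{lemma}\label{l:starved}
The expected number of starved users is at most $\eps N$.
\end{lemma}
\begin{proof}
Call recommendation number $t+1$, say $(u,i)$, \emph{bad} if $A_u\not\subseteq D_i$. In that case there are $k,j$ with $P_u(k)\ge\eps$, $Q_i(j)\ge\eps$ and $\Delta(k,j)\ge1/q$.

Let $\eta=n^{-1/3}$. If $P_u^t(k)\ge\eta$ and $Q_i^t(j)\ge\eta$, the recommendation contributes at least $\eta^2/q$ to $R^{UI}$. Otherwise one of at most $2q$ nonnegative martingales is below $\eta$ at time $t$ and ends at or above $\eps$. By Markov's inequality this has probability at most $2q\eta/\eps$.

By~\eqref{e:r}, $Nr\le2\Gamma NT/n$. So the expected number of bad recommendations is at most
\[
\frac{qNr}{\eta^2}+2NT\,\frac{2q\eta}{\eps}\le NT\,n^{-1/3}\Big(2q\Gamma+\frac{4q}\eps\Big)\le\eps^2NT .
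\]
A starved user receives at least $T$ distinct items, hence more than $\eps T$ bad recommendations. The lemma follows.
\end{proof}

An item is \emph{active} if it is ever recommended to a user whose type is outside $D_0$. An inactive item has $Q_i=\beta$ and $D_i=D_0$. By~\eqref{e:first}, the recommendation that makes an item active contributes at least $q^{-2}$ to $R^I$. So the number $M$ of active items satisfies
\begin{equation}\label{e:M}
\Ex M\le q^2Nr .
\end{equation}

Let $\mu=9q/\eps^2$. For a finite list $\omega$ of subsets of $[q_U]$, let $\F(\omega)$ consist of the sets that are contained in $D_0$ or in at least $(1-2\eps)\mu$ entries of $\omega$. This family is closed under taking subsets. Give a list with $m$ entries the code length $\Lambda(\omega)=(q+1)m+1$, so that $\sum_\omega e^{-\Lambda(\omega)}\le1$.

\begin{lemma}\label{l:list}
There is a list $\Omega$, determined by the types and the final history, such that
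\begin{equation}\label{e:sandwich}
\{A:\sigma(A)\ge(1-\eps)T\}\;\subseteq\;\F(\Omega)\;\subseteq\;\{A:\sigma(A)\ge(1-3\eps)T\}
\end{equation}
and $(K/\eps)\,\Ex\Lambda(\Omega)\le\eps N(1+\rho)$.
\end{lemma}
\begin{proof}
Fix the types and the history. List the audience of each active item independently with probability $\mu/T$.

Subsets of $D_0$ have supply $2NT$, so they satisfy~\eqref{e:sandwich}. For any other $A$, the number of entries containing $A$ is binomial with mean $\mu\sigma(A)/T$. By the Chernoff bound, $A$ violates~\eqref{e:sandwich} with probability at most $e^{-\eps^2\mu/3}=e^{-3q}$. So~\eqref{e:sandwich} fails with probability at most $2^qe^{-3q}<1/4$.

With probability at least $1/2$ the list has at most $2\mu M/T$ entries. Let $\Omega$ be a list with both properties. By~\eqref{e:M} and~\eqref{e:r},
\[
\Ex\Lambda(\Omega)\le1+\frac{27q^4\,\Gamma}{\eps^2T}\,N(1+\rho),
\]
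which gives the claim because $n\ge(q/\delta)^C$.
\end{proof}

Set $\nu=\eps/K$. Suppose that to each fixed list $\omega$ we attach a positive random variable $Y_\omega$ with mean at most $1$. Lemmas~\ref{l:select} and~\ref{l:list} then give
\begin{equation}\label{e:select}
\nu^{-1}\,\Ex\log Y_\Omega\le\eps N(1+\rho).
\end{equation}

\begin{lemma}\label{l:users}
$\Ex f_{\F(\Omega)}(\alpha)\le r+O(Kq\eps)(1+\rho)$.
\end{lemma}
\begin{proof}
Fix $\omega$ and write $f=f_{\F(\omega)}$, so that $0\le\nu f\le\eps$. An interview may begin with any question $j$. Hence $f(P)\le\Delta(P,j)+\Ex f(P')$, where $P'$ is the Bayes update of $P$ after that question. It follows that
\[
\Ex[1-\nu f(P')]\le1-\nu f(P)+\nu\Delta(P,j)\le(1-\nu f(P))\exp\Big(\frac{\nu\Delta(P,j)}{1-\eps}\Big).
\]
By Lemma~\ref{l:cavity}, the variable
\[
Y_\omega=\exp\Big(-\frac{\nu R^U}{1-\eps}\Big)\prod_u\frac{1-\nu f(P_u)}{1-\nu f(\alpha)}
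\]
is therefore the final value of a supermartingale that starts at $1$. Since $z\le-\log(1-z)\le z/(1-\eps)$ for $0\le z\le\eps$,
\[
\nu^{-1}\log Y_\omega\ge Nf(\alpha)-\frac1{1-\eps}\Big(R^U+\sum_uf(P_u)\Big).
\]

Now take $\omega=\Omega$. If $u$ is not starved, then $A_u\in\F(\Omega)$ by~\eqref{e:sandwich}, and outputting $A_u$ at once shows that $f(P_u)\le Kq\eps$. If $u$ is starved, then $f(P_u)\le K$. By~\eqref{e:select} and Lemma~\ref{l:starved},
\[
\Ex f_{\F(\Omega)}(\alpha)\le\frac{r+Kq\eps+K\eps}{1-\eps}+\eps(1+\rho).
\]
The claim follows because $r\le K(1+\rho)$.
\end{proof}

\begin{lemma}\label{l:items}
$\rho\,\Ex G_{\F(\Omega)}\le r+O(K^2q^3\eps)(1+\rho)$.
\end{lemma}
\begin{proof}
Fix $\omega$ and write $\F=\F(\omega)$. Screenings can be mixed, so the vectors
\[
(c,z)=\Big(\lambda(\cost+K\err),\ \big(\lambda\Pr[A\subseteq D]\big)_{A\in\F}\Big),\qquad\lambda\ge0,
\]
form a convex cone. The constraints $z_A\ge1$ hold strictly for $\lambda=2$ and $D=[q_U]$. By Lagrange duality there are weights $w_A\ge0$ such that $G_\F$ is the infimum of $c+\sum_Aw_A(1-z_A)$ over the cone. As this infimum is finite,
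\[
c\ge\sum_Aw_Az_A\ \text{ on the cone},\qquad\text{and}\qquad G_\F=\sum_Aw_A .
\]

Put $w(D)=\sum_{A\in\F,\,A\subseteq D}w_A$ and
\[
g(Q)=\sup\{\Ex w(D)-\cost-K\err:\text{screenings with prior }Q\}.
\]
Outputting $\varnothing$ shows that $g\ge0$. Also $g\le G_\F\le K$, and $g(\beta)=0$ by the inequality on the cone. For any question $k$ with Bayes update $Q'$, we have $\Ex g(Q')\le g(Q)+\Delta(k,Q)$. Hence $\Ex[1+\nu g(Q')]\le(1+\nu g(Q))e^{\nu\Delta(k,Q)}$. By Lemma~\ref{l:cavity},
\[
Y_\omega=e^{-\nu R^I}\prod_i\big(1+\nu g(Q_i)\big)
\]
has mean at most $1$. It satisfies $\nu^{-1}\log Y_\omega\ge(1-\eps)\sum_ig(Q_i)-R^I$.

Outputting $D_i$ at once shows that $g(Q_i)\ge w(D_i)-Kq\eps$ for active items and $g(Q_i)\ge w(D_i)$ for inactive ones. For $\omega=\Omega$, \eqref{e:sandwich} gives
\[
\sum_iw(D_i)=\sum_{A\in\F(\Omega)}w_A\,\sigma(A)\ge(1-3\eps)\,T\,G_{\F(\Omega)} .
\]
Combining these inequalities with~\eqref{e:M} and~\eqref{e:select} and dividing by $N$,
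\[
(1-3\eps)\,\rho\,\Ex G_{\F(\Omega)}\le\frac{r+\eps(1+\rho)}{1-\eps}+Kq^3\eps\,r .
\]
The claim again follows from $r\le K(1+\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We check that $\F(\Omega)$ is usually admissible. Each of its members has positive supply and is therefore servable. If $\{k\}\notin\F(\Omega)$, then every user of type $k$ is starved or has $x_u\notin A_u$. The expected number of users with one of these two properties is at most $(q+1)\eps N$. Every type has at least $N/2q$ users, except with probability $qe^{-N/8q}$. By Markov's inequality, $\F(\Omega)$ is admissible with probability $1-O(q^2\eps)$.

Now~\eqref{e:adm} and Lemmas~\ref{l:users} and~\ref{l:items} give
\[
\big(1-O(q^2\eps)\big)V_\delta(s\rho)\le\Ex\big[f_{\F(\Omega)}(\alpha)+s\rho\,G_{\F(\Omega)}\big]\le(1+s)\big(r+O(K^2q^3\eps)(1+\rho)\big).
\]
Using the second inequality in~\eqref{e:adm}, we obtain $V_\delta(s\rho)/(1+s)\le r+O(K^2q^3\eps)(1+\rho)$. The last term is at most $\delta(1+\rho)$ when $C_2$ is large.
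\end{proof}

\section{Regular and noiseless preferences}\label{s:regular}
\subsection{Proof of Theorem~\ref{t:main}}
In a regular model a correct output can be verified for free, so small errors are cheap to remove.

\begin{lemma}\label{l:repair}
If the model is regular and $\delta\le1/4q$, then $V(\rho)\le V_\delta(\rho)+O\big(\delta q^4\log(q/\delta)\big)(1+\rho)$.
\end{lemma}
\begin{proof}
The like-probability of a question determines whether its gap is zero. In an interview this is the definition of regularity. In a screening one compares with the maximum of the row.

To \emph{check} a question, ask it up to $m$ times. After each $t\ge t_0$ answers, round the like-frequency to the nearest possible value, and reject if that value indicates a positive gap. The rounding at time $t$ is wrong with probability at most $2e^{-t/2q^2}$. Choose $t_0=O(q^2\log(q/\delta))$ so that these bounds sum to at most $\delta/q$. A question with zero gap then costs nothing and is rejected with probability at most $\delta/q$. A question with positive gap has expected cost at most $t_0+1$, and passes with probability at most $2e^{-m/2q^2}$.

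Let $S(A)$ be the set of item types that suit all of $A$, and let $\bar A$ be the set of user types suited by all of $S(A)$. Then $A\subseteq\bar A$ and $S(\bar A)=S(A)$, and $A\subseteq D$ implies $\bar A\subseteq\bar D$. We modify a $\delta$-design as follows.

When the screening outputs $D$, check every $k\in D$. Output $\bar D$ if all pass, and $\varnothing$ otherwise. The checks cost something only after an error, so $c_I$ grows by at most $\delta q(t_0+1)$. For each old label $A$, the new audience contains $\bar A$ at rate at least $(1-\delta)^2$. We multiply $\lambda$ by $(1-\delta)^{-2}$.

When the interview outputs $A$, check every $j\in S(A)$, and output $\bar A$ if all pass. Otherwise estimate the user's type with error probability $\delta$, let $A$ be a possible label containing the estimate, and check again. After $m$ repetitions, output the current $\bar A$. The first round of checks fails with probability at most $2\delta$. Each repetition succeeds with probability at least $1/2$ and costs $O(q^3\log(q/\delta))$. So $c_U$ grows by $O(\delta q^3\log(q/\delta))$.

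These cost bounds do not depend on $m$, while both error probabilities tend to zero exponentially in $m$. Together with~\eqref{e:naive}, which controls the effect of increasing $\lambda$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Finiteness follows from Lemma~\ref{l:repair} and~\eqref{e:naive}. The upper bound is Theorem~\ref{t:upper}, since $V_{1/n^2}\le V$. For the lower bound, apply Theorem~\ref{t:lower} and Lemma~\ref{l:repair} with $\delta$ a sufficiently high power of $\eps/q$. As $(1+s\rho)/(1+s)\le1+\rho$, we get
\[
\reg^*(N,T)\ge\frac{V(s\rho)}{1+s}-\eps(1+\rho)\qquad\text{for all }s>0 .
\]
Taking $s=1$, $s\to0$ and $s\to\infty$ gives the three terms of the maximum.
\end{proof}

\subsection{Proof of Theorem~\ref{t:noiseless}}
Without noise, one answer is a perfect check and types can be identified exactly. The proof of Lemma~\ref{l:repair} then produces designs with no error, so $V$ is the infimum over such designs.

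In an error-free design, fix the interview's internal randomness at its cheapest value. The leaves of the resulting tree partition the user types. Shrinking each label to the class of its leaf only relaxes~\eqref{e:supply}. An error-free screening is a mixture of decision trees, and at each leaf it may as well output the largest valid audience. This proves the formula for $V$. The constraints in~\eqref{e:LP} are weakest for the partition into singletons, which gives $c_\infty$.

Finally, $c_0=\min_\A c_U(\A)$. Given a sequence $j_1,j_2,\dots$, classify users by the first type they like. The classes are servable, and the cost is at most the sum in~\eqref{e:mssc}. Conversely, given a tree with servable leaves, list the questions on its all-dislike path and append an item type that suits the leaf at the end. Each user has at most as many dislikes before its first like in this sequence as in the tree. \qed

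\subsection{Proof of Theorem~\ref{t:sync}}
The recommendations that \alg\ makes before time $1$ fit into $2b$ steps and involve only the pilot users. Delay the rest of that algorithm by $2b$ steps, and stop it at time $T$. The pilot users contribute at most $2b^2/N$ during the delay. We must occupy the other users during these steps. We do so with separate items, whose ratings \alg\ ignores.

Take $8qb$ items. For each pair of them, let a different group of $b$ users, called \emph{scouts}, rate the pair at times $1$ and $2$. The scouts' total contribution during the delay is $O(q^2b^4/N)$. All remaining users receive new items at these two times, which costs at most $2\Delta(\alpha,\beta)$. Let $\zeta=\eps/100q$. With probability $1-O(n^{-2})$, every item type occurs at least $4b$ times, and the empirical type distribution of every group is within $\zeta$ of $\alpha$ in total variation. On this event, two items have the same type exactly when their group rated them identically.

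From time $3$ on, these users, scouts included, try item types $j_1,j_2,\dots$ until they like one. They then receive further items of that type. The sequence is built greedily as it is used. For each $j$, some group has already rated type $j$, and we know which of its members disliked $j_1,\dots,j_{t-1}$. This estimates within $\zeta$ the mass of users that $j$ would newly satisfy. Let $j_t$ maximize the estimate. Its true gain is at least half of the best gain, because a positive gain is at least $1/q$.

Let $u_t$ be the mass of users who dislike $j_1,\dots,j_t$, so that the cost is at most $\sum_{t\ge1}u_t$. Let $o_t$ be the same quantity for an optimal sequence in~\eqref{e:mssc}. For any $h\ge1$, the first $h$ optimal types satisfy at least $u_t-o_h$ of the remaining mass. Hence $u_t-u_{t+1}\ge(u_t-o_h)/2h$, and so
\[
u_{t+4h}\le o_h+e^{-2}u_t .
\]
Put $t_0=1$, $t_{i+1}=t_i+4\cdot2^i$ and $W=\sum_{i\ge0}2^iu_{t_i}$. This sum is finite because $u_q=0$. We have $u_1\le c_0+2\zeta$ and $\sum_{i\ge0}2^io_{2^i}\le2c_0$. Therefore $W\le5c_0+2\zeta+2e^{-2}W$, and
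\[
\sum_{t\ge1}u_t\le4W\le28c_0+11\zeta .
\]

Theorem~\ref{t:upper}, applied with $\eps/2$, now gives the regret bound. Every synchronous algorithm pays $\Delta(\alpha,\beta)$ at time $1$. Together with the lower bounds $\frac12V(\rho)$ and $c_0$ of Theorem~\ref{t:main}, this gives the ratio $2+2+28=32$. \qed

\section{Discussion}
We have shown that in a large system, interviewing users and screening items independently is within a factor of two of optimal for every preference matrix. It is asymptotically optimal when either the users or the time-steps greatly outnumber the other.

The results have three limitations. First, we have not optimized the exponent in the condition $n\ge(q/\eps)^C$, and it is large. Horizons too short to learn the matrix, which~\cite{BK,KB} treat for random matrices, are not covered. Second, the algorithm finds its design by exhaustive optimization, and it would be useful to know how well $V$ can be approximated in polynomial time. Third, we do not have the exact constant when $T/N$ is bounded away from zero and infinity. By Proposition~\ref{p:sharp}, a formula for it must account for recommendations that test a user and an item together.

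\appendix
\section{Concentration lemmas}\label{s:lemmas}

\begin{lemma}\label{l:identify}
Ask a user or an item each possible question $\ell(\eta)/q$ times, and round each like-frequency to the nearest entry of $\theta$. Whatever its type, with probability at least $1-\eta$ all roundings are correct, in which case they determine the type.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a frequency based on $t$ answers is off by $1/2q$ or more with probability at most $2e^{-t/2q^2}$. There are at most $q$ questions, and $\theta$ has distinct rows and distinct columns.
\end{proof}

\begin{lemma}\label{l:select}
Let $(Y_\omega)$ be countably many positive random variables with $\Ex Y_\omega\le1$, and suppose $\sum_\omega e^{-\Lambda(\omega)}\le1$. Then $\Ex\log Y_\Omega\le\Ex\Lambda(\Omega)$ for every random index $\Omega$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\Ex\log\big(Y_\Omega e^{-\Lambda(\Omega)}\big)\le\log\sum_\omega e^{-\Lambda(\omega)}\Ex Y_\omega\le0$.
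\end{proof}

\section{Proof of Proposition~\ref{p:sharp}}\label{s:sharp}
Let $\zeta$ be small, $g=\zeta^{12}$ and $\rho=\zeta/2$. In this appendix $o(1)$ refers to $\zeta\to0$. Each user and each item has a uniform \emph{side} $a\in\{1,2\}$ and an independent \emph{sign}, which is negative with probability $\zeta$. For a user and an item on the same side, the like-probability is $\frac12+g$ if their signs agree and $\frac12-g$ otherwise. For a pair on opposite sides, it is $\zeta$ if both signs are positive and $0$ otherwise. The model is regular, with resolution $O(1/g)$. Each user type is suited only by the item type with the same side and sign.

\paragraph{Designs cost at least $(1-o(1))/\zeta$.}
Consider an interview or a screening, and fix a side $a$. For a subject of type $(a,\pm)$, let $c_\pm$ be the expected cost, and let $p_\pm$ be the probability that the output contains $(a,-)$.

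Turn the experiment into a test of the sign. If it asks $m=\lceil g^{-3/2}\rceil$ questions on side $a$, stop it and guess the majority sign of those questions. Otherwise guess negative exactly when the output contains $(a,-)$. Stopping with a wrong guess entails a cost of at least $gm$. So the test guesses negative with probability at least $p_--\sqrt g\,c_-$ on a negative subject, and at most $p_++\sqrt g\,c_+$ on a positive one.

We now couple the two runs of the test. The answers on side $a$ can be made to agree except with probability $O(g\sqrt m)=O(g^{1/4})$, and this matters only if some question is asked. That has probability $O(\cost)$, because the first question is on the side opposite to a random subject half of the time. The other answers agree until the positive subject gives a like, which has probability at most $\zeta c_+/(\frac12-\zeta)$. Hence
\[
p_--p_+\le(2+o(1))\zeta c_++\sqrt g\,c_-+O(g^{1/4})\,\cost .
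\]
Since $\cost$ is the average over $a$ of $(1-\zeta)c_++\zeta c_-$, the average over $a$ of $p_--p_+$ is at most $(2+o(1))\,\zeta\cdot\cost$.

Take a $\delta$-design with $\delta\le\zeta^2$. Its nonempty labels are singletons, and every singleton is possible. For the interview, $p_--p_+=1-o(1)$, so $c_U\ge(1-o(1))/2\zeta$. For the screening, \eqref{e:supply} gives $\lambda p_-\zeta/2\ge1-\delta$, while $\lambda p_+\le3\delta$. So $c_I\ge(1-o(1))/\zeta^2$. It follows that $V(\rho)\ge(1-o(1))/\zeta$.

\paragraph{An algorithm costs at most $(1+o(1))/2\zeta$.}
Let $N\to\infty$ with $\zeta$ fixed. A pilot of polylogarithmic size, as in Lemma~\ref{l:pilot}, provides users and items of known type with which to ask questions. Take $\lceil(1+\zeta)N\rceil$ further items. Events of probability $O(N^{-2})$ contribute nothing in the limit, so we may assume that all type counts are close to their means.

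First find the side of every user and item by alternating the questions $(1,-)$ and $(2,-)$ until a like occurs. This is exact and has expected cost $O(1)$ per subject.

Next, for each side, consider its users together with the items of the opposite side, all initially \emph{unconfirmed}. Repeatedly recommend a uniformly random unrated pair of an unconfirmed user and an unconfirmed item. A like confirms that both are positive. Stop when $\lceil\sqrt\zeta N\rceil$ of these users remain unconfirmed; at least as many items then remain. Throughout, negative subjects are an $O(\sqrt\zeta)$ fraction of the unconfirmed ones. So as long as at most $N^{3/2}$ pairs have been used, each recommendation is liked with probability at least $(1-o(1))\zeta$. The stage ends well within this limit, except with exponentially small probability. At most $N$ likes are needed in all, and each recommendation costs at most $\frac12+g$. The stage therefore contributes $(1+o(1))/2\zeta$ to the regret.

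Ask each of the $O(\sqrt\zeta N)$ unconfirmed subjects the positive question of the opposite side $\lceil5\log(1/g)/\zeta\rceil$ times, and guess negative if no like occurs. This contributes $o(1/\zeta)$, and each guess is wrong with probability at most $g^5$.

Finally, apply the loop of checking and re-estimating from Lemma~\ref{l:repair}, with $\delta=g^5$, to every user and, symmetrically, to every item. With $m$ proportional to $\log N$, this reduces each error probability to $N^{-3}$ at a cost of $o(1)$ per subject. Every item type now has at least $T$ identified items, none of them rated by the non-pilot users they suit. Recommending these items costs nothing. Each pilot user is likewise served with items of its own type, counting those it has already rated. The total regret is $(1+o(1))/2\zeta$, which proves the proposition. \qed

\end{document}
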